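# Conditioning of the Neural Tangent Kernel at Initialization: Cube-Root Width Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how narrow a randomly initialized feedforward network can be while its neural tangent kernel (NTK) on $n$ inputs stays well conditioned. We consider smooth sigmoidal activations such as tanh, the variance-preserving Gaussian initialization, and one learning rate per layer. The inputs are arbitrary points on a sphere, no two of them parallel. Earlier bounds for deep networks need width $\widetilde\Omega(n)$ for arbitrary data, or $\widetilde\Omega(\sqrt n)$ for random high-dimensional data. We show that the weights of different layers add up: at width $m$ and depth $L$, with explicit learning rates, the kernel is close to the identity once $m^2\min\{L,m\}$ exceeds $n$ by logarithmic factors. Thus width $\widetilde O(n^{1/3})$ suffices, with $\widetilde O(n)$ weights beyond the input layer. The exponent is optimal: below this width, if the input dimension does not exceed the width, no polynomial depth and no fixed choice of layerwise learning rates gives a polynomial condition number.

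## 1 INTRODUCTION

Many convergence proofs for gradient descent (GD) on deep networks start from the spectrum of the NTK at initialization (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019; Liu et al., 2022). A lower bound on its smallest eigenvalue, known as the *NTK condition*, gives a Polyak–Łojasiewicz inequality. Its condition number controls the number of iterations. A central question is how wide the network must be for these quantities to be under control.

For smooth activations and arbitrary data, Banerjee et al. (2023) proved the NTK condition at width $m=\widetilde\Omega(n)$. For random high-dimensional data, Bombari et al. (2022) reached $m=\widetilde\Omega(\sqrt n)$. Both proofs keep the gradient with respect to one layer and discard the rest. When the input dimension is at most $m$, a layer has at most $m^2$ weights, so no such argument can go below $\sqrt n$. Depth enters these results only as a cost. Yet the network has about $Lm^2$ weights. Does the NTK use them all, and how small can the width be if the depth is free?

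We answer both questions for the network and initialization of Banerjee et al. (2023), with sigmoidal activations. Up to logarithmic factors, the largest sample size for which the kernel can be well conditioned is

$$n\;\approx\; m^2\min\{L,m\}.$$

More precisely, we prove the following.

- **Sufficiency (Theorem 4.1).** Below this threshold, explicit layerwise learning rates make the kernel close to the identity in operator norm, and the ordinary NTK has smallest eigenvalue at least 1. The separation of the inputs enters only through an additive logarithmic term in the depth.
- **Necessity (Theorem 5.1).** If $n\gg m^3\log^2 n$ and the input dimension is at most $m$, then every fixed choice of layerwise learning rates gives condition number $\exp(\Omega(\sqrt{n/m^3}))$.
- **Training (Theorem 6.1).** At width $\widetilde O(n^{1/3})$, GD in the lazy regime fits arbitrary bounded labels, halving the residual at every step.

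The difficulty is that every weight matrix is used in both the forward and the backward pass. When $n\gg m$, the forward passes of the data determine the hidden weight matrices completely, so no fresh randomness is left for the backward pass. We therefore work with trace moments of order $\log n$, each term of which involves only a few inputs. Given the passes of the other inputs in such a term, the backward pass of one input reduces to a contracting low-dimensional Markov chain, which forgets its starting direction and its sign. Forgetting the direction shows that one layer contributes about $m^2$ dimensions. Forgetting the sign shows that distant layers add up like independent matrices.

The rest of the paper is arranged as follows. Section 2 reviews related work and Section 3 gives the setup. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats GD and Section 7 concludes. Auxiliary proofs are in Appendix A.

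## 2 RELATED WORK

For deep ReLU networks, the NTK condition holds with one layer of width $\widetilde\Omega(n)$, for random data (Nguyen et al., 2021) and for separated data (Karhadkar et al., 2024). For smooth networks, the width required by Banerjee et al. (2023) scales as $n/\lambda_1$, where $\lambda_1$ is the smallest eigenvalue of the infinite-width first-layer kernel. It also grows exponentially with depth when the weight variance exceeds one. Tsipory et al. (2026) sharpened the failure probability at essentially the same width. Montanari and Zhong (2022) and Bombari et al. (2022) need only $\widetilde\Omega(n)$ parameters, but these must lie in a single layer, and the data must be random and high-dimensional. Lee et al. (2022) study narrow networks in an infinite-depth limit, under a specially designed initialization.

The initialization we study lies in the chaotic phase of Poole et al. (2016) and Schoenholz et al. (2017). In this phase, depth improves the conditioning of the infinite-width kernel (Xiao et al., 2020; Agarwal et al., 2021). Lemmas 4.1 and 4.2 below are finite-width forms of the recursions in these works. They bound individual kernel entries, which is not enough at our widths. Das et al. (2019) prove approximate $k$-wise independence for the outputs of random sign networks. The role of $L/m$ in the fluctuations of gradient norms and NTK entries was identified by Hanin and Nica (2020a,b); see also Seleznova and Kutyniok (2022). Kernels with layerwise learning rates are used throughout Roberts et al. (2022).

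We borrow several methods. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011), and was applied to backpropagation by Yang (2019). Transfer operators on Hölder or Lipschitz functions are classical for products of random matrices (Le Page, 1982). The use of logarithmic moments in place of full independence follows Schmidt et al. (1995). The dilation argument in Section 5 is in the spirit of Chatterjee (2019), and Section 6 follows the lazy training argument of Chizat et al. (2019).

## 3 PROBLEM SETUP: DEEP NETWORKS WITH SIGMOIDAL ACTIVATIONS

Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs, with $n\ge2$. The network has $L$ hidden layers of width $m\ge2$:

$$z_i^1=\frac{W^{(1)}x_i}{\sqrt d},\qquad \alpha_i^l=\phi(z_i^l),\qquad z_i^{l+1}=\frac{W^{(l+1)}\alpha_i^l}{\sqrt m},\qquad f(\theta;x_i)=\frac{v^\top\alpha_i^L}{\sqrt m}.$$

**Assumption 1 (Activation function).** *The activation $\phi\in C^2(\mathbb R)$ is odd, bounded and concave on $[0,\infty)$. Moreover $\phi'>0$ and $\phi''$ is bounded.*

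Examples are tanh, erf and arctan.

**Assumption 2 (Input data).** *Every input has $\|x_i\|^2=d$. For $i\ne j$, the sine of the angle between $x_i$ and $x_j$ is at least $\vartheta>0$.*

Fix $\sigma>0$, let $Z\sim\mathcal N(0,\sigma^2)$, and put $\nu^2=\sigma^2/\mathbb E\phi(Z)^2$. The entries of the $W^{(l)}$ are independent $\mathcal N(0,\nu^2)$, as in Banerjee et al. (2023), and $v\sim\mathcal N(0,I_m)$ is independent of them. For tanh, every $\nu>1$ arises in this way. Define

$$\chi=\nu^2\,\mathbb E\phi'(Z)^2,\qquad \omega=\nu^2(\mathbb E\phi'(Z))^2,\qquad \gamma=\frac{\nu^2}{\sigma^2}\,\mathbb E[Z\phi(Z)\phi'(Z)].$$

Let $\mu_r(q)$ be the $r$-th coefficient of $x\mapsto\phi(\sqrt q\,x)$ in the orthonormal Hermite basis. It vanishes for even $r$. At $q=\sigma^2$ we have $\omega=\mu_1^2/\sum_r\mu_r^2$ and $\chi=\sum_r r\mu_r^2/\sum_r\mu_r^2$. Concavity gives $z\phi'(z)\le\phi(z)$ for $z\geq0$. Since $\phi$ is not linear,

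$$0<\omega,\gamma<1<\chi,\qquad \rho:=\max\{\omega,\gamma\}/\sqrt\chi<1 .$$

Let $K_l\in\mathbb R^{n\times n}$ be the Gram matrix of the gradients $\nabla_{W^{(l)}}f(\theta;x_i)$ at initialization, and let $K_{L+1}$ be the corresponding matrix for $v$. GD with learning rates $w_l\ge0$ is governed by the kernel

$$K^w=\sum_{l=1}^{L+1}w_lK_l .$$

The ordinary NTK, denoted $K_{\rm ntk}$, has all $w_l=1$. We write $\operatorname{cond}(K)=\lambda_{\max}(K)/\lambda_{\min}(K)$, which is $\infty$ for singular $K$.

We use the normalized quantities

$$h_i^l=\frac{\nu\,\alpha_i^l}{\sigma\sqrt m},\qquad \zeta_i^l=\frac{z_i^l}{\sigma\sqrt m},\qquad D_i^l=\frac{\nu}{\sqrt\chi}\operatorname{diag}\phi'(z_i^l),\qquad M_l=\frac{W^{(l)}}{\nu\sqrt m}\quad(l\ge2).$$

Thus $M_l$ has $\mathcal N(0,1/m)$ entries and $M_lh_i^{l-1}=\zeta_i^l$. The norms of $h_i^l$ and $D_i^l$ are always bounded by a constant.

**Definition 3.1 (Backward pass).** *A pass of input $i$, started at layer $t$ with readout $v'$, is the sequence*

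$$u^t=D_i^tv'/\sqrt m,\qquad u^l=D_i^lM_{l+1}^\top u^{l+1}\quad(l<t).$$

*Write $\hat u^l=u^l/\|u^l\|$, $\beta^t=v'/\sqrt m$ and $\beta^l=M_{l+1}^\top\hat u^{l+1}$, so that $\hat u^l=D_i^l\beta^l/\|D_i^l\beta^l\|$. The true pass $u_i$ has $t=L$ and $v'=v$. For the analysis, each pair $(i,t)$ also has an auxiliary pass with its own independent standard Gaussian readout.*

All passes are almost surely nonzero. By the chain rule, for $2\le l\le L$,

$$\nabla_{W^{(l)}}f(\theta;x_i)=\sqrt{\kappa_l}\;u_i^l(h_i^{l-1})^\top,\qquad \kappa_l:=\sigma^2\nu^{-4}\chi^{L-l+1}.\tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C,C_0,\dots$, and those in $O(\cdot)$, depend only on $\phi$ and $\sigma$. The values of $c$ and $C$ may change from line to line.

## 4 NEURAL TANGENT KERNEL AT CUBE-ROOT WIDTH

Fix $\delta\in(0,1/2]$ and put $\iota=\log(nmL/\delta)$.

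**Theorem 4.1 (The weights of different layers add up).** *Under Assumptions 1 and 2, there is a constant $C_0$ such that the following holds. Let $\varepsilon\in(0,1/2]$, and let $S$ be a set of consecutive layers satisfying*

*(i) $\min S\ge C_0\log(nm/\vartheta)$ and $\max S\le L-C_0\iota^2$,*

*(ii) $|S|\ge C_0\,\varepsilon^{-2}\iota^7(1+n/m^2)$,*

*(iii) $L-\min S\le\varepsilon^2m/(C_0\iota^2)$.*

*Set $w_l=1/(|S|\kappa_l)$ for $l\in S$, and $w_l=0$ otherwise. Then, with probability at least $1-\delta$,*

$$\|K^w-I_n\|\le\varepsilon .$$

Condition (ii) asks that the layers in $S$ have $\widetilde\Omega(n)$ weights in total. This is necessary up to the logarithms, because $K^w$ has rank at most $|S|m^2$.

**Corollary 4.1 (Cube-root width suffices).** *Suppose that*

$$m\ge C\max\{n^{1/3}\iota^3,\ \iota^9\}\qquad\text{and}\qquad L\ge C\big(\iota^7(1+n/m^2)+\log(1/\vartheta)\big).$$

*Then there are learning rates $w$, not depending on the inputs or the weights, such that $\operatorname{cond}(K^w)\le2$ and $\lambda_{\min}(K_{\rm ntk})\ge1$ with probability at least $1-\delta$.*

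*Proof.* Take $\varepsilon=1/4$. Let $S$ be the shortest interval allowed by (ii) that ends at $L-\lceil C_0\iota^2\rceil$. The bound on $L$ gives (i), and the bound on $m$ gives (iii). Finally, $K_{\rm ntk}\succeq|S|\,(\min_{l\in S}\kappa_l)\,K^w\succeq I_n$. □

**Remark 4.1 (The assumption on the data).** Let $\lambda_1$ be the smallest eigenvalue of the matrix with entries $\mathbb E[\phi(z^1_{i,1})\phi(z^1_{j,1})]$. Testing it on $e_i\pm e_j$ shows that Assumption 2 holds with $\vartheta\ge c\sqrt{\lambda_1}$. So the factor $1/\lambda_1$ in the width of Banerjee et al. (2023) is replaced by an additive term $\log(1/\lambda_1)$ in the depth. For example, $n$ equally spaced points on a half circle need width and depth $\widetilde O(n^{1/3})$. □

The proofs use a confidence parameter $\Lambda$ and an accuracy $\eta$, where

$$\log(nmL)\le\Lambda\le cm,\qquad \eta=\sqrt{\Lambda/m}.$$

An estimate holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\Lambda}$. Multiplying $\Lambda$ by a constant only changes other constants, so we may take union bounds over polynomially many (in $nmL$) such estimates. For instance, $\|M_l\|\le3$ for all $l$ w.o.p.

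Let $H_l=K_l/\kappa_l$. By (1),

$$H_l(i,j)=\langle u_i^l,u_j^l\rangle\,\langle h_i^{l-1},h_j^{l-1}\rangle .$$

Let $X_l$ be $H_l$ with its diagonal set to zero.

*Proof of Theorem 4.1.* We have $K^w=|S|^{-1}\sum_{l\in S}H_l$. Apply Lemmas 4.1(a) and 4.2(c) below with $\Lambda=2\iota$. By (iii), with probability at least $1-\delta/2$, every diagonal entry of every $H_l$, $l\in S$, is within $\varepsilon/2$ of 1. By (ii) and Theorem 4.2 below, $\|\sum_{l\in S}X_l\|\le\varepsilon|S|/2$ with probability at least $1-\delta/2$. □

The main work is in the next result.

**Theorem 4.2 (Cancellation between layers).** *Under the hypotheses of Theorem 4.1, with probability at least $1-\delta/2$,*

$$\Big\|\sum_{l\in S}X_l\Big\|\le C\Big(\iota^{7/2}\frac{\sqrt{n|S|}}{m}+\iota^7\Big(1+\frac n{m^2}\Big)\Big),$$

*where $C$ does not depend on $C_0$.*

*Proof of Theorem 4.2.* The proof has four parts:

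1. estimating inner products along the forward and backward passes;
2. showing that one backward pass, given a few others, forgets its direction and its sign;
3. bounding the norm of the kernel of a single layer;
4. comparing the sum over layers with a sum of independent matrices.

**1. Forward and backward estimates.** The next two lemmas are proved in Sections A.2 and A.3. They hold for every admissible $\Lambda$ and do not use (i)–(iii). We omit the layer index when it is clear.

**Lemma 4.1 (Forward estimates).** *Let $l_0=\lceil C\log(nm/\vartheta)\rceil$. W.o.p., the following hold for all $l\ge l_0$ and all $i,j,j'\in[n]$.*

*(a) Both $\langle h_i,h_j\rangle$ and $\langle\zeta_i,\zeta_j\rangle$ equal $\mathbb 1_{i=j}+O(\eta)$.*

*(b) The quantity $\frac1m\operatorname{tr}(D_iD_j)$ equals $1+O(\eta)$ if $i=j$, and $\omega/\chi+O(\eta)$ otherwise. Also*

$$\langle\zeta_{j'},D_ih_j\rangle=\rho_{ij}\mathbb 1_{j=j'}+O(\eta),$$

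*where $\rho_{ii}=\gamma/\sqrt\chi$ and $\rho_{ij}=\omega/\sqrt\chi$ for $i\ne j$. The distance from $D_i\zeta_i$ to the line $\mathbb Rh_i$ is at least $c$.*

*(c) The sum of $\frac1m\operatorname{tr}((D_i^l)^2)-1$ over any $\Delta$ consecutive such layers is $O(\eta\sqrt\Delta+\eta^2\Delta)$.*

*(d) $\|\sum_ih_ih_i^\top\|\le C(1+n\eta^2)$.*

**Lemma 4.2 (Backward estimates).** *Let $l_1=L-\lceil C\log m\rceil$. W.o.p., the following hold for every true or auxiliary pass, with input $i$ and starting layer $t$, and for all $l_0\le l\le t$. Here $\Delta=t-l+1$, and $B$ is any product of at most two of the matrices $D_1^l,\dots,D_n^l$.*

*(a) For all $j$, both $\langle\beta,Bh_j\rangle$ and $\langle\beta,B\zeta_j\rangle$ are $O(\eta)$. Also $\langle\beta,B\beta\rangle=\frac1m\operatorname{tr}B+O(\eta)$.*

*(b) If $l\le l_1$ and $\beta'$ belongs to a pass of a different input, then $\langle\beta,B\beta'\rangle=O(\eta)$.*

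*(c) $\big|\log\|u^l\|\big|\le C(\eta\sqrt\Delta+\eta^2\Delta)$.*

*(d) If $\Delta\Lambda\le cm$, then $J_i^{l,t}:=D_i^lM_{l+1}^\top D_i^{l+1}\cdots M_t^\top D_i^t$ satisfies $\|J_i^{l,t}\|^2\le C\Delta$.*

In particular, $\|D_i\beta\|=1+O(\eta)$ and $\langle\hat u,\zeta_j\rangle=O(\eta)$. In the setting of (b), $\langle\hat u,\hat u'\rangle=O(\eta)$. Part (d) is the analogue of a bound of Allen-Zhu et al. (2019) for ReLU networks.

**2. A backward pass forgets.** Fix a set $I$ of at most $k$ inputs, an input $i\in I$, and layers $l_0\le a<b\le l_1$. For each $j\in I\setminus\{i\}$, fix one pass started at or above $b$. In this part we denote it by $u_j$, whether it is true or auxiliary.

The *environment* $\mathcal E$ is the $\sigma$-algebra generated by:

- all readouts, and all $W^{(l)}$ with $l\notin(a,b]$;
- the forward passes of the inputs in $I$;
- the chosen backward passes $u_j$, $j\in I\setminus\{i\}$.

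Let $u$ be a pass of input $i$ started at or above $b$. For $l\ge b$, the vector $u^l$ is $\mathcal E$-measurable. For $l\le a$, it is an $\mathcal E$-measurable linear function of $u^a$.

Let $P_l$ be the orthogonal projection onto $\operatorname{span}\{h_j^{l-1}:j\in I\}$, and $Q_l$ that onto $\operatorname{span}\{u_j^l:j\in I\setminus\{i\}\}$. Let $\Pi_l$ project onto the sum of $\operatorname{range}Q_l$ and $\operatorname{span}\{\zeta_j^l:j\in I\}$. By Gaussian conditioning (Section A.1), for $a<l\le b$,

$$M_l=\bar M_l+Q_l^\perp\tilde M_lP_l^\perp,\qquad \bar M_l=M_lP_l+Q_lM_lP_l^\perp .$$

Here $\bar M_l$ is $\mathcal E$-measurable, and the $\tilde M_l$ are independent copies of $M_l$, independent of $\mathcal E$. Note that $\bar M_l=\Pi_l\bar M_l$.

Put $y_l=\Pi_l\hat u^l$ and $T_l=D_i^{l-1}\bar M_l^\top$. Then

$$\frac{u^{l-1}}{\|u^l\|}=F_l(y_l,\xi_l),\qquad F_l(y,\xi):=T_ly+\sqrt{1-\|Q_ly\|^2}\;\xi,\qquad \xi_l=\frac{D_i^{l-1}P_l^\perp g_l}{\sqrt m},\tag{2}$$

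where $g_l$ is $\sqrt m\,\tilde M_l^\top$ applied to the unit vector along $Q_l^\perp\hat u^l$. Given $\mathcal E$, the $g_l$ are independent standard Gaussian vectors. Define $N_l=\|F_l\|$ and $Y_l=\Pi_{l-1}F_l/N_l$. Then $y_{l-1}=Y_l(y_l,\xi_l)$ is a Markov chain of dimension less than $2k$.

Let $\tau=c_1/k$ for a sufficiently small constant $c_1$, and let $\mathbb B_l$ be the ball of radius $\tau$ in $\operatorname{range}\Pi_l$. Call $\xi$ *typical* at step $l$ if

$$\|\Pi_{l-1}\xi\|\le\tau^2\qquad\text{and}\qquad\big|\|\xi\|-1\big|\le\tau .$$

The next lemma is proved in Section A.4.

**Lemma 4.3 (Contraction).** *Suppose $k\le\Lambda$ and $\eta\le c\tau^2$. There is an $\mathcal E$-measurable event, on which we call the environment good, such that for all $l\in(a,b]$ and all typical $\xi$:*

- *$\|T_l\|\le C$, and on $\mathbb B_l$ the map $F_l(\cdot,\xi)$ is $C$-Lipschitz with $N_l=1+O(\tau)$;*
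- *$Y_l(\cdot,\xi)$ maps $\mathbb B_l$ into $\mathbb B_{l-1}$ and is $\bar\rho$-Lipschitz, where $\bar\rho=(1+\rho)/2$.*

*These constants do not depend on $c_1$. Let $\mathcal G$ be the event that the environment is good, $y_b\in\mathbb B_b$, and all $\xi_l$ are typical. Then $\mathcal G$ holds w.o.p.*

**Lemma 4.4 (Forgetting).** *In the setting of Lemma 4.3, let $s=b-a$. Let $\Phi$ be an $\mathcal E$-measurable, 1-Lipschitz function on the unit sphere with $|\Phi|\le1$.*

*(a) For any two passes $u,u'$ of input $i$ started at or above $b$,*

$$|\mathbb E\Phi(\hat u^a)-\mathbb E\Phi(\hat u'^a)|\le C(e^{-cs}+e^{-\Lambda}).$$

*(b) Let $0\le r\le k$. On $\mathcal G$ we have $\|u^a\|^r\le e^s\|u^b\|^r$. If $\Phi$ is odd, then*

$$\big|\mathbb E[\mathbb 1_{\mathcal G}\|u^a\|^r\Phi(\hat u^a)\mid\mathcal E]\big|\le Ce^{-cs}\|u^b\|^r .$$

*Proof.* Fix a good environment. Define functions on the balls $\mathbb B_l$ by

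$$\Psi_{a+1}(y)=\mathbb E_\xi\big[\mathbb 1_{\rm typ}N_{a+1}^r\,\Phi(F_{a+1}/N_{a+1})\big],\qquad \Psi_l(y)=\mathbb E_\xi\big[\mathbb 1_{\rm typ}N_l^r\,\Psi_{l-1}(Y_l)\big],$$

where $\xi$ has the law given in (2) for that step. If $y_b\in\mathbb B_b$, then

$$\mathbb E[\mathbb 1_{\mathcal G}\|u^a\|^r\Phi(\hat u^a)\mid\mathcal E]=\|u^b\|^r\,\Psi_b(y_b).$$

Lemma 4.3 gives $\operatorname{Lip}\Psi_{a+1}\le Ck$.

For (a), take $r=0$. Then $\operatorname{Lip}\Psi_l\le\bar\rho\operatorname{Lip}\Psi_{l-1}$, so $\Psi_b$ varies by at most $Ck\tau\bar\rho^{\,s-1}\le Ce^{-cs}$ on $\mathbb B_b$. The function $\Psi_b$ is the same for both passes, and each pass satisfies its event $\mathcal G$ w.o.p. This proves (a).

The first claim of (b) follows from $(1+C\tau)^{rs}\le e^{Cc_1s}$. For the second, note that $F_l(-y,-\xi)=-F_l(y,\xi)$, and that the law of $\xi$ and the typical set are symmetric. So every $\Psi_l$ is odd, and hence $|\Psi_l|\le\tau\operatorname{Lip}\Psi_l$. The product rule now gives

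$$\operatorname{Lip}\Psi_l\le(1+C\tau)^r(\bar\rho+Cr\tau)\operatorname{Lip}\Psi_{l-1}\le\tfrac{1+\bar\rho}2\operatorname{Lip}\Psi_{l-1},$$

because $r\tau\le c_1$ is small. Therefore $|\Psi_b|\le\tau\operatorname{Lip}\Psi_b\le Ce^{-cs}$. □

For the rest of the proof of Theorem 4.2, set

$$k=4\lceil\iota\rceil,\qquad s=\lceil C_1k\iota\rceil,\qquad\Lambda=2s,$$

where $C_1$ is a large constant and $C_0$ is large compared with $C_1$. Conditions (ii) and (iii) give $m\ge C_0^2\iota^9$, so the hypotheses of Lemma 4.3 hold. We also have

$$l_0<\min S,\qquad \max S+s\le l_1,\qquad (L-\min S+1)\Lambda\le cm .$$

**3. The kernel of one layer.** Fix $l\in S$. Let $\hat H_l$ be the Gram matrix of the vectors $\hat u_i^l\otimes h_i^{l-1}$, formed from the true passes. We claim that

$$\mathbb E\operatorname{tr}\hat H_l^k\le R^k,\qquad R:=C\Lambda(1+sn/m^2).\tag{3}$$

Let $\tilde H_l$ be the same matrix formed from the auxiliary passes $\tilde u_i$ started at $l+s$. The trace of the $k$-th power is a sum of $n^k$ monomials, each involving at most $k$ inputs. As a function of one normalized backward vector, a monomial is bounded by $C^k$ and is $C^k$-Lipschitz.

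In each monomial, replace the true passes by auxiliary ones, one input at a time. Each replacement is covered by Lemma 4.4(a) with $a=l$ and $b=l+s$. Hence

$$|\mathbb E\operatorname{tr}\hat H_l^k-\mathbb E\operatorname{tr}\tilde H_l^k|\le(Cn)^k(e^{-cs}+e^{-\Lambda})\le1 .$$

Now condition on the weights. The vectors

$$\psi_i=\mathbb 1\{\|\tilde u_i^l\|\ge\tfrac12\}\;\frac{\tilde u_i^l}{\|\tilde u_i^l\|}\otimes h_i^{l-1}$$

are independent and have norm at most $C$. With $J_i=J_i^{l,l+s}$, the vector $\tilde u_i^l$ has covariance $J_iJ_i^\top/m$. So Lemma 4.2(d) gives, w.o.p. over the weights,

$$\mathbb E[\psi_i\psi_i^\top\mid\text{weights}]\preceq\frac4mJ_iJ_i^\top\otimes h_ih_i^\top\preceq\frac{Cs}m\,I_m\otimes h_ih_i^\top .$$

By Lemma 4.2(c), all the indicators equal 1 w.o.p. Lemma 4.1(d) and the matrix Chernoff inequality then give, w.o.p.,

$$\|\tilde H_l\|=\Big\|\sum_i\psi_i\psi_i^\top\Big\|\le\frac{Cs}m(1+n\eta^2)+C\Lambda\le C\Lambda\Big(1+\frac{sn}{m^2}\Big).$$

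On the exceptional event we use $\|\tilde H_l\|\le Cn$. Since $n^{1/k}\le e$, this proves (3).

**4. Distant layers add up like independent matrices.** Let $\mathcal T$ be the intersection of $S$ with a residue class modulo $s$. Let $\Omega$ be the event that $\|u_i^l\|\le2$ and $|X_l(i,j)|\le C\eta^2$ for all $l\in S$ and all $i,j$. It holds w.o.p. by Lemmas 4.1 and 4.2.

Let $E_t$, $t\in\mathcal T$, be diagonal matrices of independent random signs, independent of the network. We claim that

$$\mathbb E\Big[\mathbb 1_\Omega\operatorname{tr}\Big(\sum_{t\in\mathcal T}X_t\Big)^k\Big]\le\mathbb E\Big[\mathbb 1_\Omega\operatorname{tr}\Big(\sum_{t\in\mathcal T}E_tX_tE_t\Big)^k\Big]+1.\tag{4}$$

The left trace is a sum of at most $(nL)^k$ monomials

$$\mathsf M=\prod_{p=1}^kX_{t_p}(i_p,i_{p+1}),\qquad i_{k+1}=i_1,\quad i_p\ne i_{p+1}.$$

Let $\deg(i,t)$ count the factors at layer $t$ that involve input $i$. Averaging over the signs keeps exactly the monomials whose degrees are all even. So it suffices to prove $|\mathbb E\mathbb 1_\Omega\mathsf M|\le(nL)^{-k}$ for every other monomial.

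Choose an input $i$ that has an odd degree, and let $a$ be the lowest layer with $\deg(i,a)$ odd. Then $r=\sum_{t\le a}\deg(i,t)$ is odd and at most $k$. Apply Part 2 with $b=a+s$, with $I$ the set of inputs in $\mathsf M$, and with the true passes.

No layer of $\mathcal T$ lies strictly between $a$ and $b$. So each factor of $\mathsf M$ is either $\mathcal E$-measurable or is a linear form in $u_i^a$, and

$$\mathsf M=\mathsf M_0\prod_{p=1}^r\langle\lambda_p,u_i^a\rangle$$

with $\mathsf M_0$ and the vectors $\lambda_p$ measurable with respect to $\mathcal E$. By Lemma 4.2(c,d), the $\mathcal E$-measurable event

$$\Omega'=\{|\mathsf M_0|\le C^k,\ \|u_i^b\|\le2,\ \|\lambda_p\|\le Cm\text{ for all }p\}$$

holds w.o.p. The product of linear forms is odd and homogeneous of degree $r$. Lemma 4.4(b) therefore gives

$$|\mathbb E\mathbb 1_{\Omega'\cap\mathcal G}\mathsf M|\le(Cm)^ke^{-cs}.$$

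On each of $\Omega$ and $\Omega'\cap\mathcal G$ we have $|\mathsf M|\le(Cm)^ke^s$. The symmetric difference of these events has probability at most $3e^{-\Lambda}$. Thus, for $C_1$ large,

$$|\mathbb E\mathbb 1_\Omega\mathsf M|\le(Cm)^k(e^{-cs}+3e^{s-\Lambda})\le(nL)^{-k}.$$

This proves (4).

Given the network, the matrices $E_tX_tE_t$ are independent and centered. The expected square of each is the diagonal part of $X_t^2$, which is at most $Cn\eta^4I_n$ on $\Omega$. On $\Omega$ we also have $\|X_t\|\le\|H_t\|\le4\|\hat H_t\|$. Apply the matrix Rosenthal inequality (Section A.1) conditionally on the network, and then use (3) and (4). Since $(nL)^{1/k}\le e$,

$$\Big(\mathbb E\,\mathbb 1_\Omega\Big\|\sum_{t\in\mathcal T}X_t\Big\|^k\Big)^{1/k}\le C\big(\eta^2\sqrt{kn|\mathcal T|}+kR\big).$$

By Markov's inequality, the norm exceeds $e$ times this bound with probability at most $e^{-k}+e^{-\Lambda}$. There are $s\le L$ residue classes, each with $|\mathcal T|\le2|S|/s$. Summing over them, with probability at least $1-\delta/2$,

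$$\Big\|\sum_{l\in S}X_l\Big\|\le C\Big(\frac\Lambda m\sqrt{ksn|S|}+ksR\Big).$$

Substituting $k=O(\iota)$ and $s,\Lambda=O(\iota^2)$ proves Theorem 4.2. □

## 5 THE IMPORTANCE OF THE DEPTH-TO-WIDTH RATIO

Counting parameters suggests that the width could be reduced further by adding layers. We now show that condition (iii) reflects a real obstruction. Over many more than $m$ layers, the gradient norms of different inputs drift apart, and a learning rate shared by all inputs cannot correct this.

**Theorem 5.1 (Cube-root width is necessary).** *Consider Assumptions 1 and 2, with $d\le m$, $m\ge C\log(nL)$ and $\log(1/\vartheta)\le cn/m^2$. For all deterministic learning rates $w_1,\dots,w_{L+1}\ge0$ and all $B\ge1$,*

$$\mathbb P\big(\operatorname{cond}(K^w)\le B\big)\le C\log(Bm)\sqrt{\frac{m^3}n}+\frac Cm .$$

In particular, if $m^3\log^2n=o(n)$, the condition number exceeds every fixed power of $n$ with probability tending to one. The rates may depend on the data. The hypothesis $d\le m$ keeps the input layer from having more weights than the others.

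*Proof.* We may assume that $n/m^3$ exceeds a large constant, since otherwise the bound is trivial. Put $\Delta=\lfloor n/(8m^2)\rfloor\ge m$ and $\Lambda=C\log(nmL)$. If $L<4\Delta$, the network has fewer than $n$ parameters and $K^w$ is singular.

Otherwise, set $a=L-2\Delta$ and $b=L-\Delta$, so that $l_0\le a<b\le l_1$. Write $K^w=K^{\rm low}+K^{\rm top}$, where $K^{\rm low}=\sum_{l\le a}w_lK_l$. Then $K^{\rm top}$ has rank at most $n/2$, so we may assume that $w_l>0$ for some $l\le a$. By the chain rule,

$$K^{\rm low}_{ii}=\|u_i^{a+1}\|^2\,\|\Gamma_i\beta_i^a\|^2,\tag{5}$$

where $\Gamma_i$ is an almost surely nonzero linear map determined by $W^{(1)},\dots,W^{(a)}$.

**1. The second factor in (5) is fixed up to powers of $m$.** We show that, with probability at least $1-C/m$,

$$m^{-4}\|\Gamma_i\|\le\|\Gamma_i\beta_i^a\|\le3\|\Gamma_i\|.\tag{6}$$

The upper bound follows from $\|M_{a+1}\|\le3$. For the lower bound, condition on $W^{(1)},\dots,W^{(a)}$ and on the forward pass of input $i$, and reveal its backward pass from the top. For $l\ge a$, the component of $\beta_i^l$ orthogonal to $h_i^l$ is a fresh Gaussian vector with variance $1/m$ in each direction. Let $\mathbf e$ be a top right singular vector of $\Gamma_i$. It suffices to show that $|\langle\mathbf e,\beta_i^a\rangle|\ge m^{-4}$.

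Suppose $\mathbf e$ is at distance at least $m^{-2}$ from $\mathbb Rh_i^a$. Then $\langle\mathbf e,\beta_i^a\rangle$ is conditionally Gaussian with standard deviation at least $m^{-5/2}$, and the claim follows.

Otherwise, $|\langle\mathbf e,\beta_i^a\rangle|\ge c|\langle h_i^a,\beta_i^a\rangle|-3m^{-2}$ w.o.p., and

$$\langle h_i^a,\beta_i^a\rangle=\langle\zeta_i^{a+1},\hat u_i^{a+1}\rangle=\frac{\langle D_i^{a+1}\zeta_i^{a+1},\beta_i^{a+1}\rangle}{\|D_i^{a+1}\beta_i^{a+1}\|}.$$

The denominator is at most $C$ w.o.p. By Lemma 4.1(b), the numerator is conditionally Gaussian with standard deviation at least $c/\sqrt m$. Its absolute value thus exceeds $m^{-3/2}$ with probability at least $1-C/m$. This proves (6).

**2. The first factor in (5) is spread out.** Fix $j\ne i$. Use the representation (2) with $I=\{i,j\}$, $k=2$ and the true passes. The quantities $K^{\rm low}_{jj}$, $\Gamma_i$ and $u_i^b$ are $\mathcal E$-measurable, and

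$$\Sigma:=\log\|u_i^{a+1}\|-\log\|u_i^b\|=\sum_{l=a+2}^b\log N_l(y_l,\xi_l).$$

Fix a good environment with $y_b\in\mathbb B_b$. Write the Gaussian vector $(g_l)_{a<l\le b}\in\mathbb R^{\Delta m}$ as $e^r\bar g$, where $\|\bar g\|^2=\Delta m$. The scalar $r$ is independent of $\bar g$, and its density is at most $C\sqrt{\Delta m}$.

Fix $\bar g$. The values of $r$ for which all $\xi_l$ are typical form an interval. On this interval, let a dot denote $d/dr$. At fixed $y$, the derivative of $F_l$ in $r$ is $F_l-T_ly=F_l+O(\tau)$. Rescaling $F_l$ does not change $Y_l$, so Lemma 4.3 gives

$$\|\dot y_{l-1}\|\le\bar\rho\|\dot y_l\|+C\tau,\qquad \dot y_b=0 .$$

Hence $\|\dot y_l\|=O(\tau)$ and $\frac d{dr}\log N_l=1+O(\tau)\ge\frac12$. It follows that $\dot\Sigma\ge(\Delta-1)/2$. So, for every interval $\mathcal I$,

$$\mathbb P(\mathcal G,\ \Sigma\in\mathcal I\mid\mathcal E)\le C|\mathcal I|\sqrt{m/\Delta}.$$

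Together with (5) and (6), this yields

$$\mathbb P\big(|\log K^{\rm low}_{ii}-\log K^{\rm low}_{jj}|\le\log(4B)\big)\le C\log(Bm)\sqrt{m/\Delta}+C/m.\tag{7}$$

**3. Good conditioning forces many comparable diagonal entries.** Suppose $\operatorname{cond}(K^w)\le B$. Put $\lambda=\lambda_{\min}(K^w)$ and $U=\{i:K^{\rm low}_{ii}<\lambda/4\}$.

If $|U|\ge3n/4$, the principal submatrix $K^{\rm top}_{UU}$ has a null space of dimension at least $|U|/3$. On that space, the quadratic form of $K^{\rm low}_{UU}$ is at least $\lambda\|\cdot\|^2$. Then $\operatorname{tr}K^{\rm low}_{UU}\ge\lambda|U|/3$, which contradicts the definition of $U$.

So at least $n/4$ diagonal entries of $K^{\rm low}$ lie in $[\lambda/4,B\lambda]$, and the event in (7) occurs for at least $n^2/32$ ordered pairs. Markov's inequality completes the proof. □

Layerwise rates cannot be dispensed with. With a single learning rate, square-root width is needed up to a logarithm.

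**Proposition 5.1 (A single learning rate).** *Under the hypotheses of Theorem 5.1, if $n\ge Cm^2\log n$, then $\operatorname{cond}(K_{\rm ntk})\ge e^{cn/m^2}$ with probability at least $1-1/n$.*

*Proof.* Take $\Delta$ and $\Lambda$ as above. Then $\Delta>l_0$, and we may again assume $L\ge4\Delta$. The first $2\Delta$ layers have fewer than $n$ weights, so $\lambda_{\min}(K_{\rm ntk})\le\sum_{l>2\Delta}\operatorname{tr}K_l$.

By (1) and Lemmas 4.1 and 4.2, w.o.p. we have $\operatorname{tr}K_l\ge\sqrt\chi\operatorname{tr}K_{l+1}$ for $\Delta\le l<L$, and $\operatorname{tr}K_{L+1}\le C\operatorname{tr}K_L$. Therefore

$$\lambda_{\min}(K_{\rm ntk})\le C\chi^{-\Delta/2}\operatorname{tr}K_\Delta\le Cn\chi^{-\Delta/2}\lambda_{\max}(K_{\rm ntk}).\qquad\square$$

## 6 CONVERGENCE OF GRADIENT DESCENT

Fix labels $\mathbf y\in\mathbb R^n$ with $\|\mathbf y\|\le\sqrt n$. As in Chizat et al. (2019), we center the output and multiply it by a scale $A$. The residuals are

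$$\mathbf r_i(\theta)=A\big(f(\theta;x_i)-f(\theta_0;x_i)\big)-\mathbf y_i .$$

Bombari et al. (2022) likewise use a large output scale and zero initial output.

**Theorem 6.1 (Training at cube-root width).** *Assume the hypotheses of Theorem 4.1 with $\varepsilon=1/4$, and let $A\ge Cnm^3$. Run GD on $\frac12\|\mathbf r\|^2$ with step size $w_l/A^2$ for layer $l$. With probability at least $1-2\delta$, the iterates satisfy $\|\mathbf r(\theta_p)\|\le2^{-p}\|\mathbf y\|$ for all $p\ge0$.*

*Proof.* Write $W^{(l)}=W_0^{(l)}+\sqrt{w_l}\,\Theta_l$ for $l\in S$, and let $\|\Theta\|$ be the Euclidean norm of all entries. Let $\mathcal J(\Theta)$ be the Jacobian of $(f(\theta;x_i))_i$ with respect to $\Theta$, so that $\mathcal J(0)\mathcal J(0)^\top=K^w$.

With probability at least $1-2\delta$, we have $\|K^w-I_n\|\le1/4$ and $\|v\|\le2\sqrt m$, and all contiguous subproducts of

$$D_i^{\min S}M_{\min S+1}^\top\cdots M_L^\top D_i^L\qquad(i\in[n])$$

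have norm at most $B_0=C\sqrt m$. The last claim follows from Lemma 4.2(d). By (iii), each product has at most $2m$ factors.

Move along the segment from $0$ to $\Theta$ for as long as all subproducts have norm at most $2B_0$. For $l\le t$, the derivative of $z_i^t$ with respect to $\Theta_l$ has norm at most $C\sqrt{w_l}\,\chi^{(t-l)/2}B_0\le CB_0$. So every $z_i^t$, and hence every factor, moves by at most $Cm\|\Theta\|$. By telescoping, every subproduct moves by at most $Cm^3\|\Theta\|$. If $\|\Theta\|\le cm^{-3}$, this is less than $B_0$, so by continuity the bounds hold on the whole segment.

Since $\nabla_{\Theta_l}f(\theta;x_i)=|S|^{-1/2}u_i^l(h_i^{l-1})^\top$, we obtain

$$\|\mathcal J(\Theta)-\mathcal J(0)\|\le C\sqrt n\,m^3\|\Theta\|\le\tfrac1{20}\qquad\text{whenever }\|\Theta\|\le4\sqrt n/A .$$

A GD step changes $\Theta$ by $-A^{-1}\mathcal J(\Theta)^\top\mathbf r$. It multiplies the residual by $I_n-\bar{\mathcal J}\mathcal J(\Theta)^\top$, where $\bar{\mathcal J}$ is the average Jacobian along the step. Inside the ball of radius $4\sqrt n/A$, this matrix has norm at most $1/2$. By induction, step $p$ has length at most $2^{1-p}\sqrt n/A$, so the iterates never leave the ball. □

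## 7 CONCLUSIONS

For sigmoidal networks at the variance-preserving initialization, depth can replace width in the NTK until the two are comparable, and no further. The resulting width threshold is $n^{1/3}$ up to logarithms, with no distributional assumption on the data. The initialization variance that made depth costly in earlier bounds also decorrelates the layers, and this lets their weights add up.

The results have limits. The necessity theorem concerns the condition number at this initialization, and makes no claim about the smallest eigenvalue alone. The training theorem is in the lazy regime and concerns fitting the data; it says nothing about generalization. Activations that are not odd, the critical variance, and the exact logarithmic factors are not treated here.

## A PROOFS OF THE AUXILIARY RESULTS

### A.1 Standard tools

**Matrix Chernoff inequality** (Tropp, 2012). Let $A_p$ be independent positive semidefinite $N\times N$ matrices of norm at most $R$. Let $0<\epsilon\le1$ and $x>0$. With probability at least $1-Ne^{-x}$,

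$$\Big\|\sum_pA_p\Big\|\le(1+\epsilon)\Big\|\sum_p\mathbb EA_p\Big\|+\frac{Rx}\epsilon .$$

**Matrix Rosenthal inequality** (Mackey et al., 2014, Corollary 7.4). Let $A_p$ be independent, centered, bounded symmetric matrices, and let $k$ be a positive multiple of 4. Then

$$\Big(\mathbb E\operatorname{tr}\Big(\sum_pA_p\Big)^k\Big)^{1/k}\le\sqrt k\,\Big(\operatorname{tr}\Big(\sum_p\mathbb EA_p^2\Big)^{k/2}\Big)^{1/k}+k\Big(\sum_p\mathbb E\operatorname{tr}A_p^k\Big)^{1/k}.$$

**Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011). Let the $M_l$ be independent matrices with i.i.d. centered Gaussian entries. Suppose that products $M_lx$ and $M_l^\top y$ are revealed one after another, each query vector being determined by earlier answers and by independent randomness. Let $P_l$ and $Q_l$ project onto the spans of the vectors $x$ and $y$ queried at $M_l$.

Given everything revealed, the blocks $Q_l^\perp M_lP_l^\perp$ are independent and distributed as $Q_l^\perp\tilde M_lP_l^\perp$, with fresh copies $\tilde M_l$. This follows by induction on the queries, since orthogonal components of an isotropic Gaussian vector are independent. We realize the $\tilde M_l$ on an enlarged probability space.

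### A.2 Proof of Lemma 4.1

Given the earlier layers, the $m$ vectors $(z_{i,p}^l)_{i\in[n]}$, $p\in[m]$, are i.i.d. centered Gaussian. Let $q_i^l$ denote their variances. Then $q_i^1=\nu^2$ and $q_i^{l+1}=\sigma^2\|h_i^l\|^2$.

*Variances.* Let $V(q)=\nu^2\mathbb E\phi(\sqrt q\,g)^2$, with $g$ standard Gaussian. Hoeffding's inequality gives $q_i^{l+1}=V(q_i^l)+O(\eta)$ w.o.p. The function $V$ is smooth on $(0,\infty)$, satisfies $V(\sigma^2)=\sigma^2$ and $V'(\sigma^2)=\gamma$, and

$$\frac{qV'(q)}{V(q)}=\frac{\mathbb E[\sqrt q\,g\,\phi(\sqrt q\,g)\phi'(\sqrt q\,g)]}{\mathbb E\phi(\sqrt q\,g)^2}\in(0,1).$$

So $V$ is a strict contraction in the variable $\log q$ on every compact interval. It follows that the $q_i^l$ stay in a fixed compact subset of $(0,\infty)$, and

$$|q_i^l-\sigma^2|\le Ce^{-cl}+C\eta.\tag{8}$$

*Angles.* Fix $i\ne j$. Let $\varrho_l$ be the conditional correlation of $z_{i,1}^l$ and $z_{j,1}^l$, and put $\vartheta_l=\sqrt{1-\varrho_l^2}$. Then $\vartheta_1\ge\vartheta$, and $\varrho_{l+1}$ is the cosine of the angle between $h_i^l$ and $h_j^l$.

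Mehler's formula gives

$$\mathbb E[\phi(z_{i,1}^l)\phi(z_{j,1}^l)\mid\text{earlier layers}]=\sum_{r\text{ odd}}\mu_r(q_i^l)\mu_r(q_j^l)\varrho_l^r.\tag{9}$$

On compact sets of $q$, the ratio $\mu_1(q)^2/\sum_r\mu_r(q)^2$ is at most $1-c$. The Cauchy–Schwarz and Hoeffding inequalities therefore give, w.o.p.,

$$|\varrho_{l+1}|\le(1-c\vartheta_l^2)|\varrho_l|+C\eta.\tag{10}$$

Very small angles need a multiplicative estimate. Write $z_j^l$ as a multiple of $z_i^l$ plus $\varsigma g$, where $\varsigma=\vartheta_l\sqrt{q_j^l}$ and $g\in\mathbb R^m$ is an independent standard Gaussian vector. Given $z_i^l$, the distance from $\alpha_j^l$ to $\mathbb R\alpha_i^l$ is a $C\varsigma$-Lipschitz function of $g$.

The coordinates of $\alpha_j^l$ are then independent. The variance of the $p$-th one is at most $C\varsigma^2$, and at least $\varsigma^2(\mathbb E_g\phi'(z_{j,p}^l))^2$, the square of its first Hermite coefficient. So the expected squared distance is at least

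$$\varsigma^2\sum_p\big(\mathbb E_g\phi'(z_{j,p}^l)\big)^2-C\varsigma^2 .$$

Let $\Xi$ be the mean of one term of this sum over $z_i^l$. Hoeffding's inequality and Gaussian concentration give, w.o.p.,

$$\vartheta_{l+1}\ge\vartheta_l\sqrt{q_j^l/q_j^{l+1}}\,\big(\nu\sqrt\Xi-C\eta\big).$$

By Jensen's inequality, $\Xi\ge c$. Also, $\nu^2\Xi\to\chi>1$ as $(q_j^l,\vartheta_l)\to(\sigma^2,0)$. Hence $\vartheta_{l+1}\ge c\vartheta_l$ always. By (8), there is a constant $\vartheta_*\in(0,1/2)$ such that $\vartheta_{l+1}\ge(1+c)\vartheta_l$ whenever $l\ge C$ and $\vartheta_l\le\vartheta_*$.

So $\vartheta_l$ reaches $\vartheta_*$ within $C\log(2/\vartheta)$ layers. From then on, (10) keeps $\vartheta_l\ge\vartheta_*$ and brings $|\varrho_l|$ down to $O(\eta)$ in $C\log m$ further layers. Together with (8), this proves (a) for the vectors $h_i$.

*Empirical averages.* The other inner products and traces in (a) and (b), as well as $\|D_i\zeta_i\|^2$, are averages of $m$ conditionally i.i.d. subexponential variables. Each depends on at most three Gaussian coordinates, whose covariance is $\sigma^2I+O(\eta)$. By Bernstein's inequality, each average is within $O(\eta)$ of its mean under independent $\mathcal N(0,\sigma^2)$ coordinates.

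These means are as stated, by oddness of $\phi$ and the identity $\mathbb E[Z\phi(Z)]=\sigma^2\mathbb E\phi'(Z)$. For the distance in (b), it remains to see that $z\phi'(z)$ is not a multiple of $\phi(z)$. If it were, $\phi$ would be a power function on $(0,\infty)$, which is impossible for a bounded and strictly increasing function.

*Part (c).* Taylor expansion at $\sigma^2$ gives

$$q_i^{l+1}-\sigma^2=\gamma(q_i^l-\sigma^2)+\mathsf d_l+O(\eta^2),\qquad \tfrac1m\operatorname{tr}((D_i^l)^2)-1=\gamma'(q_i^l-\sigma^2)+\mathsf d_l'+O(\eta^2),$$

for a constant $\gamma'$. Here $\mathsf d_l$ and $\mathsf d_l'$ are martingale differences, conditionally sub-Gaussian with variance proxy $C/m$. Their sums over $\Delta$ layers are $O(\eta\sqrt\Delta)$ w.o.p. Summing the first identity shows that

$$(1-\gamma)\sum_l(q_i^l-\sigma^2)=O(\eta\sqrt\Delta+\eta^2\Delta).$$

Summing the second identity then gives (c).

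*Part (d).* Let $G_l$ be the Gram matrix of the $h_i^l$. Given the earlier layers, it is a sum of $m$ independent positive semidefinite matrices of norm at most $Cn/m$. Its mean is $\nu^2/\sigma^2$ times the matrix with entries (9), where the correlation is 1 on the diagonal.

The term $r=1$ is $G_{l-1}$ multiplied on both sides by a diagonal matrix with entries $\sqrt\omega+O(\eta)$. The remaining terms together have diagonal entries $O(1)$ and off-diagonal entries $O(\eta^3)$. The matrix Chernoff inequality, with a small constant $\epsilon$, gives w.o.p.

$$\|G_l\|\le\tfrac{1+\omega}2\|G_{l-1}\|+C(1+n\eta^2).$$

Since $\|G_l\|\le Cn$ always, (d) holds after $C\log n$ further layers. □

### A.3 Proof of Lemma 4.2

Each estimate in (a)–(c) involves a set $I$ of at most four inputs. Condition on their forward passes, assume that Lemma 4.1(a)–(c) holds for them, and reveal the relevant backward passes from the top.

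Let $P$ project onto $\operatorname{span}\{h_j^l:j\in I\}$. For $l<t$, Gaussian conditioning gives $P^\perp\beta^l=P^\perp g_l/\sqrt m$, where $g_l$ is a fresh standard Gaussian vector. Put $g_t=v'$. Define the overlaps $o^l=(\langle\zeta_j^l,\hat u^l\rangle)_{j\in I}$, and note that $\langle h_j^l,\beta^l\rangle=o_j^{l+1}$ for $l<t$. Since $\|Pg_l\|=O(\sqrt\Lambda)$ w.o.p.,

$$\beta^l=\frac{g_l}{\sqrt m}+r_l,\qquad r_l=\sum_{j\in I}o_j^{l+1}h_j^l+O(\eta)\in\operatorname{range}P\quad(l<t),\qquad r_t=0 .$$

We show by downward induction that $\|o^l\|\le C'\eta$ for a large constant $C'$. At $l=t$ this follows from Gaussian concentration. If it holds at $l+1$, then Lemma 4.1(b) gives, w.o.p.,

$$\|D_i\beta^l\|\ge1-C(1+C')\eta,\qquad\big\|(\langle\zeta_j,D_i\beta^l\rangle)_{j\in I}\big\|\le\rho\|o^{l+1}\|+C\eta,$$

with $C$ independent of $C'$. Since $\rho<1$, the induction closes for large $C'$ and small $\eta$. Thus $\|r_l\|=O(\eta)$.

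*Part (a).* We may replace $\beta^l$ by $g_l/\sqrt m$ at a cost $O(\eta)$. The claims then follow from the Gaussian tail bound and Bernstein's inequality.

*Part (b).* For two passes, the coordinates of $(g_l,g_l')$ are conditionally i.i.d. pairs with some correlation $\pi_l$. As in (a),

$$\langle\beta^l,B\beta'^l\rangle=\pi_l\,\tfrac1m\operatorname{tr}B+O(\eta).$$

Let $i'\ne i$ be the input of the second pass, and take $B=D_iD_{i'}$. Since $\pi_{l-1}=\langle\hat u^l,\hat u'^l\rangle$, we get $|\pi_{l-1}|\le\rho|\pi_l|+C\eta$. If one of the passes is auxiliary, then $\pi_l=0$ at the highest layer where both are defined. If both are true, then $\pi_L=1$. In either case $\pi_l=O(\eta)$ for $l\le l_1$.

*Part (c).* We have $|\langle r_l,D_i^2g_l\rangle|\le\|r_l\|\,\|PD_i^2g_l\|=O(\eta\sqrt\Lambda)$ w.o.p. Therefore

$$\log\|D_i\beta^l\|^2=\frac{\|D_ig_l\|^2-\operatorname{tr}D_i^2}m+\Big(\frac{\operatorname{tr}D_i^2}m-1\Big)+O(\eta^2).$$

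Summing the left side over the layers from $l$ to $t$ gives $\log\|u^l\|^2$. Given the forward passes, the $g_l$ are independent, so Bernstein's inequality bounds the sum of the first terms by $O(\eta\sqrt\Delta)$. Lemma 4.1(c) bounds the sum of the second terms.

*Part (d).* Let $J=J_i^{l,t}$. Apply (c) to the auxiliary pass started at $t$, with the larger confidence parameter $\Lambda'=c'm/\Delta$. This is allowed because $l_0$ does not depend on $\Lambda$. For small $c'$, it gives $\|Jv'\|\le2\sqrt m$ with probability at least $1-e^{-\Lambda'}$.

The readout $v'$ is independent of $J$. Its component along a top right singular vector of $J$ exceeds $\sqrt{\Lambda'}$ in absolute value with probability at least $e^{-3\Lambda'/4}$. Hence

$$\mathbb P\big(\|J\|^2>4m/\Lambda'\big)\le e^{-\Lambda'/4}.$$

Since $\Delta\Lambda\le cm$, the parameter $\Lambda'$ is a large multiple of $\Lambda$, and (d) follows. □

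### A.4 Proof of Lemma 4.3

Call the environment good if, for all $l\in(a,b]$,

$$\|T_l\|\le C,\qquad\|\Pi_{l-1}T_l\|\le\rho+Ck^2\eta,\qquad\big|\tfrac1m\operatorname{tr}((D_i^{l-1})^2)-1\big|\le C\eta.\tag{11}$$

This event is $\mathcal E$-measurable. The first bound holds w.o.p. because $\|\bar M_l\|\le2\|M_l\|$, and the third holds by Lemma 4.1(b).

For the second bound, consider the spanning set

$$\mathcal B_l=\{\zeta_j^l:j\in I\}\cup\{\hat u_j^l:j\in I\setminus\{i\}\}$$

of $\operatorname{range}\Pi_l$. By Lemmas 4.1 and 4.2, its Gram matrix differs from the identity by $O(\eta)$ in each entry. The same is true of $\{h_j^{l-1}:j\in I\}$. We have

$$\bar M_l^\top\hat u_j^l=\beta_j^{l-1},\qquad\bar M_l^\top\zeta_j^l=h_j^{l-1}+O(k\eta).$$

The first identity holds because $Q_l\hat u_j^l=\hat u_j^l$. The second holds because $\langle h_{j'}^{l-1},M_l^\top\zeta_j^l\rangle=\langle\zeta_{j'}^l,\zeta_j^l\rangle$ and $\|Q_l\zeta_j^l\|=O(k\eta)$.

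So, up to errors $O(k\eta)$, the inner products between $\mathcal B_{l-1}$ and $T_l\mathcal B_l$ are the following quantities at layer $l-1$:

$$\langle\zeta_{j'},D_ih_j\rangle=\rho_{ij}\mathbb 1_{j=j'}+O(\eta),\qquad\langle D_{j'}\beta_{j'},D_ih_j\rangle=O(\eta),$$

$$\langle\zeta_{j'},D_i\beta_j\rangle=O(\eta),\qquad\langle D_{j'}\beta_{j'},D_i\beta_j\rangle=\frac\omega\chi\mathbb 1_{j=j'}+O(\eta).$$

They form a diagonal matrix of norm at most $\rho$, plus an error of norm $O(k^2\eta)$. Both spanning sets are orthonormal up to $O(k\eta)$ in operator norm, and $T_l=T_l\Pi_l$. This proves the second bound in (11).

Now fix a good environment, a typical $\xi$, and $y\in\mathbb B_l$. Since $k^2\eta\le cc_1^2$, we may assume that $\|\Pi_{l-1}T_l\|\le\rho':=(\rho+\bar\rho)/2$. From (2),

$$N_l=1+O(\tau),\qquad\|\Pi_{l-1}F_l\|\le\rho'\tau+\tau^2,\qquad\partial_yF_l=T_l+O(\tau).$$

For small $c_1$, it follows that $\|Y_l\|\le\tau$ and

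$$\|\partial_yY_l\|\le\frac{\|\Pi_{l-1}\partial_yF_l\|}{N_l}+\frac{\|\Pi_{l-1}F_l\|\,\|\partial_yF_l\|}{N_l^2}\le\rho'+C\tau\le\bar\rho .$$

It remains to check that $\mathcal G$ holds w.o.p. Lemma 4.2 gives $\|y_b\|=O(\sqrt k\,\eta)\le\tau$. In a good environment, the Gaussian vector $\xi_l$ has covariance at most $(C/m)I_m$, and

$$\mathbb E[\|\xi_l\|^2\mid\mathcal E]=1+O(\eta+k/m),\qquad\mathbb E[\|\Pi_{l-1}\xi_l\|^2\mid\mathcal E]=O(k/m).$$

Since $k\le\Lambda$, Gaussian concentration gives $\|\xi_l\|=1+O(\eta)$ and $\|\Pi_{l-1}\xi_l\|=O(\eta)$ w.o.p. Because $\eta\le c\tau^2$, every $\xi_l$ is then typical. □
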